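# Perturbed resolvent schemes of finite length for monotone inclusions and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** Sunthrayuth and Kumam proved that an implicit and an explicit resolvent scheme converge strongly whenever their anchors converge. We ask whether the perturbation of the anchor can be chosen so that the convergence takes place along a path of finite length. For the implicit scheme this is always possible, in every Hilbert space, although there is a planar problem for which every constant anchor other than the solution gives infinite length. When the forward operator is zero, the worst-case length attainable with perturbations of size $\varepsilon<d$ is exactly $(d^2-\varepsilon^2)/(2\varepsilon)$, where $d$ is the distance from the anchor to the solution set. For the explicit scheme with constant step size and nonincreasing weights, we give a necessary and sufficient condition on the weights. It holds for $1/n$ and fails for $1/(n\log n)$. The perturbations necessarily depend on the problem.

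**Keywords :** Maximal monotone operator; Nonexpansive mapping; Tikhonov path; Finite length; Perturbation; Dry friction

**Mathematics Subject Classification :** 47H05; 47H09; 47J25

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $F(S)$ for the fixed point set of a mapping $S$, $P_K$ for the metric projection onto $K$, and $J_\lambda^B=(I+\lambda B)^{-1}$ for the resolvent of a maximal monotone operator $B$.

**Definition 1.1.** A *problem* consists of $H$, $C$ and the following data:

- a nonexpansive mapping $S:C\to C$;
- an $\alpha$-inverse strongly monotone mapping $A:C\to H$, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$;
- a maximal monotone operator $B$ with domain in $C$;
- a step size $\lambda\in(0,2\alpha)$ and an anchor $u'\in H$.

We require $\Omega:=F(S)\cap(A+B)^{-1}0\ne\emptyset$, and we put $x^*=P_\Omega u'$ and $d=\|u'-x^*\|$.

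Anchored approximation goes back to Browder [1] and Halpern [2]. Takahashi, Takahashi and Toyoda [3] applied it to $\Omega$. In 2016, Sunthrayuth and Kumam [4] allowed the anchor to move. They considered the implicit scheme
$$x_t=SJ_\lambda^B\big(tu_t+(1-t)x_t-\lambda Ax_t\big),\qquad 0<t<t_0:=1-\frac{\lambda}{2\alpha},\tag{1.1}$$
where we take $t_0=1$ if $A=0$, and the explicit scheme
$$y_n=J_\lambda^B\big(\alpha_nu_n+(1-\alpha_n)x_n-\lambda Ax_n\big),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n.\tag{1.2}$$
The families $\{u_t\}$ and $\{u_n\}$ are called *perturbations*. For a constant step size their results read as follows.

**Theorem SK** ([4]). *Equation (1.1) has a unique solution, and $x_t\to x^*$ if $u_t\to u'$ as $t\to0^+$. The sequence (1.2) converges to $x^*$ if $u_n\to u'$ and*

(C1) $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(C2) $0<\inf\beta_n\le\sup\beta_n<1$.

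**Definition 1.2.** The *length* $L(x;I)$ of a net $\{x_t\}$ on an interval $I$ is the supremum of $\sum_j\|x_{t_{j+1}}-x_{t_j}\|$ over finite increasing sequences in $I$. The length of a sequence is $\sum_n\|x_{n+1}-x_n\|$.

Finite length is stronger than strong convergence, and it can fail. If $S=I$, $A=0$, $B=\partial f$ and $u_t=u'$, then (1.1) is the Tikhonov regularization path of $f$. Torralba [5] found a convex function on the plane whose path has infinite length. Bolte and Pauwels [6, Section 5.4] found such functions of class $C^k$ for every $k$. For explicit anchored iterations, the general estimates of the residuals and steps are of order $1/n$ (see [7, 8]), which is not summable.

Perturbations are usually treated as errors that a method must tolerate, as in [4, 9]. We ask whether they can improve the method.

**Question.** *Can a perturbation converging to $u'$ always be chosen so that (1.1), or (1.2), has finite length?*

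We prove the following.

1. For (1.1) the answer is yes, for every problem, with a continuous perturbation (Theorem 3.3). No compactness, error bound or gradient structure is needed.
2. If $A=0$ and we require $\|u_t-u'\|\le\varepsilon<d$, the infimum of the attainable lengths has worst-case value exactly $(d^2-\varepsilon^2)/(2\varepsilon)$ (Theorem 3.5).
3. A constant change of anchor does not suffice, and no rate for $u_t\to u'$ can be prescribed independently of the problem, even in the plane (Theorem 3.6).
4. For (1.2) with nonincreasing $\{\alpha_n\}$ satisfying (C1), and $\sup\beta_n<1$, the answer is yes for all problems exactly when $\{\alpha_n\}$ satisfies condition (D) below (Theorem 3.7).

The positive results are existence theorems. The perturbation is constructed by moving from small $t$ to large $t$, so it does not give a new algorithm.

Bounding a displacement by a decrease of energy is the mechanism of Ekeland's principle [10] and of the dry friction methods of Adly and Attouch [11]. We let friction act along the regularization path in the reverse direction. The squared distance to the anchor then serves as an energy, even though the operators have no potential. The counterexamples of Section 3.1 use nested convex sets, a device taken from [5, 6, 12].

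## 2 Preliminaries

Let $\Pi_\rho$ be the projection onto the closed ball of radius $\rho$ about $0$. The mapping $I-\Pi_\rho$ is nonexpansive. It is the gradient of $w\mapsto\frac12(\|w\|-\rho)_+^2$, and $\|w-\Pi_\rho w\|=(\|w\|-\rho)_+$. For a given problem, put
$$G=I-\lambda A:C\to H,\qquad R=SJ_\lambda^B:H\to C.$$
The next two lemmas collect standard facts.

**Lemma 2.1.** *The mappings $G$ and $R$ are nonexpansive, $F(RG)=\Omega$, and $F(GR)=\Omega-\lambda Ax^*$.*

*Proof.* Inverse strong monotonicity gives
$$\|Gx-Gp\|^2\le\|x-p\|^2-\lambda(2\alpha-\lambda)\|Ax-Ap\|^2.$$
Clearly $R$ is nonexpansive and $\Omega\subset F(RG)$. Let $x=RGx$ and $y=J_\lambda^BGx$. Firm nonexpansiveness of the resolvent gives
$$\|x-x^*\|^2\le\|y-x^*\|^2\le\|x-x^*\|^2-\lambda(2\alpha-\lambda)\|Ax-Ax^*\|^2-\|x-y-\lambda(Ax-Ax^*)\|^2.$$
Hence $Ax=Ax^*$ and $y=x$, so $x\in\Omega$. Finally, $F(GR)=G(F(RG))$. $\square$

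Now let $W:H\to H$ be nonexpansive with $F(W)\neq\emptyset$, and let $a\in H$. The mapping $M=I-W$ is monotone and Lipschitz. Put $Z_\tau=(I+e^{-\tau}M)^{-1}$ for $\tau\in\mathbb R$. In statements about $W$ we write $d=\operatorname{dist}(a,F(W))$.

**Lemma 2.2.**

(i) $\|v-Z_\tau v\|\le\operatorname{dist}(v,F(W))$.

(ii) $\|Z_\tau v-Z_{\tau'}v'\|\le\|v-v'\|+|\tau-\tau'|\operatorname{dist}(v,F(W))$.

(iii) $Z_\tau a\to P_{F(W)}a$ *as* $\tau\to-\infty$.

(iv) $\liminf_{\tau\to-\infty}\ \inf_{\|v-a\|\le1}\|Z_\tau v-a\|\ge d$.

*Proof.* For $p\in F(W)$, monotonicity gives $\langle v-Z_\tau v,Z_\tau v-p\rangle\ge0$, which implies (i). For $\tau<\tau'$, the resolvent identity gives $\|Z_\tau v-Z_{\tau'}v\|\le(1-e^{\tau-\tau'})\|v-Z_\tau v\|$, which implies (ii). Part (iii) is Browder's theorem [1].

For (iv), let $\tau_n\to-\infty$ and $\|v_n-a\|\le1$. The points $z_n=Z_{\tau_n}v_n$ are bounded, and $Mz_n=e^{\tau_n}(v_n-z_n)\to0$. By the demiclosedness principle, their weak cluster points lie in $F(W)$. Weak lower semicontinuity of the norm gives $\liminf\|z_n-a\|\ge d$. $\square$

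## 3 Main Results

### 3.1 The implicit scheme

We first work with $W$ and $a$. The *defect* of a curve $z$ is
$$w(\tau)=z(\tau)+e^{-\tau}Mz(\tau)-a,$$
so that $z(\tau)=Z_\tau(a+w(\tau))$. We look for a short curve with small defect.

**Lemma 3.1.** *Let $\sigma\in\mathbb R$ and $\varepsilon,\mu>0$. Let $z:[\sigma,\infty)\to H$ solve*
$$\dot z=-\mu(w-\Pi_\varepsilon w),\qquad z(\sigma)=Z_\sigma a,\tag{3.1}$$
*where $w$ is the defect of $z$. Then, for all $\tau\ge\sigma$,*
$$\|w(\tau)\|\le\varepsilon+\frac d\mu,\qquad L(z;[\sigma,\tau])\le\frac{d^2-\|z(\tau)-a\|^2}{2\varepsilon}.\tag{3.2}$$
*If $\|z(\sigma)-a\|\ge\varepsilon$, then also $\|z(\tau)-a\|\ge\varepsilon-d/\mu$.*

*Proof.* The right side of (3.1) is continuous, and it is Lipschitz in $z$ uniformly for $\tau\ge\sigma$. So there is a unique global $C^1$ solution. The curve $Mz$ is locally Lipschitz, hence differentiable almost everywhere, and monotonicity gives $\langle (Mz)',\dot z\rangle\ge0$.

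Put $h=(\|w\|-\varepsilon)_+$ and $r=\|z-a\|$. Almost everywhere,
$$\|\dot z\|=\mu h,\qquad\langle\dot w,\dot z\rangle=-\mu h\dot h,\qquad-\langle w,\dot z\rangle\ge\varepsilon\|\dot z\|.$$
Differentiating the defect gives
$$\dot w=\dot z+e^{-\tau}(Mz)'-w+(z-a).$$
Taking the inner product with $\dot z$, we obtain
$$\|\dot z\|^2+\varepsilon\|\dot z\|+\langle z-a,\dot z\rangle+\mu h\dot h\le0.\tag{3.3}$$
The last two terms form the derivative of $\frac12(r^2+\mu h^2)$. Since $h(\sigma)=0$ and $r(\sigma)\le d$, integration proves the length bound. In particular, $r\le d$.

Where $h>0$, division of (3.3) by $\|\dot z\|=\mu h$ gives
$$\dot h+\mu h\le r-\varepsilon.\tag{3.4}$$
Thus $\dot h<0$ almost everywhere on $\{h>d/\mu\}$, and so $h\le d/\mu$. This proves the bound on $w$.

Finally, consider an interval on which $r\le\varepsilon$. There (3.4) gives $\|\dot z\|\le-\dot h$ on $\{h>0\}$, and both sides vanish almost everywhere on $\{h=0\}$. The length on such an interval is therefore at most $d/\mu$. This proves the last assertion. $\square$

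**Proposition 3.2.** *For every $\varepsilon>0$ there is a continuous curve $z:\mathbb R\to H$ of finite length whose defect satisfies $\|w\|\le\varepsilon$ and $w(\tau)\to0$ as $\tau\to-\infty$. If $\varepsilon<d$ and $\ell>(d^2-\varepsilon^2)/(2\varepsilon)$, the length can be made at most $\ell$.*

*Proof.* First, we construct the curve near $-\infty$. Put $\varepsilon_k=2^{-k}$ for $k\ge1$. By Lemma 2.2(iv), there are numbers $\sigma_k$ with $\sigma_{k+1}\le\sigma_k-2$ such that
$$\|Z_\tau v-a\|^2\ge d^2-\varepsilon_k^2\qquad(\tau\le\sigma_k,\ \|v-a\|\le1).\tag{3.5}$$

On $[\sigma_{k+1},\sigma_k-2\varepsilon_k]$, use Lemma 3.1 with initial time $\sigma_{k+1}$, radius $\varepsilon_k$ and $\mu=(d+1)/\varepsilon_k$. Then $\|w\|\le2\varepsilon_k\le1$. By (3.2) and (3.5), this piece has length at most $\varepsilon_k/2$.

On $[\sigma_k-2\varepsilon_k,\sigma_k]$, let $w$ go affinely from its current value to $0$, and put $z(\tau)=Z_\tau(a+w(\tau))$. By Lemma 2.2(ii), this piece has length at most $2\varepsilon_k(d+2)$.

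The pieces join continuously at the points $Z_{\sigma_k}a$. On $(-\infty,\sigma_k]$ the resulting curve has defect of norm at most $2^{1-k}$ and length at most $(2d+5)2^{1-k}$.

Next, we complete the curve. Choose $0<\varepsilon'<\varepsilon$, then $\mu$ with $d/\mu\le\min\{\varepsilon',\varepsilon-\varepsilon'\}$, and $k$ with $2^{1-k}\le\varepsilon$. Keep the curve on $(-\infty,\sigma_k]$, and continue it on $[\sigma_k,\infty)$ by Lemma 3.1 with radius $\varepsilon'$. Then $\|w\|\le\varepsilon$ everywhere, and the new piece has length at most $d^2/(2\varepsilon')$.

If $\varepsilon<d$ and $k$ is large, (3.5) gives $\|z(\sigma_k)-a\|\ge\varepsilon'$. The last assertion of Lemma 3.1 then yields
$$L(z;\mathbb R)\le(2d+5)2^{1-k}+\frac{d^2-(\varepsilon'-d/\mu)^2}{2\varepsilon'}.$$
This is at most $\ell$ when $\varepsilon'$ is close to $\varepsilon$ and $\mu,k$ are large. $\square$

**Theorem 3.3.** *For every problem there is a continuous perturbation with $u_t\to u'$ as $t\to0^+$ such that the net (1.1) is a continuous curve of finite length on $(0,t_0)$, converging to $x^*$.*

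*Proof.* Take $W=GR$ and $a=u'-\lambda Ax^*$. By Lemma 2.1, $P_{F(W)}a=Gx^*$ and $\operatorname{dist}(a,F(W))=\|u'-x^*\|$, so the two meanings of $d$ agree.

Let $z$ and $w$ be given by Proposition 3.2, and let $z_t,w_t$ be their values at $\tau=\log\frac t{1-t}$. Then
$$z_t=t(a+w_t)+(1-t)GRz_t.$$
Define
$$x_t=Rz_t,\qquad u_t=u'+w_t+\lambda(Ax_t-Ax^*).\tag{3.6}$$
Substitution gives $z_t=tu_t+(1-t)x_t-\lambda Ax_t$, so $x_t$ is the solution of (1.1).

Since $R$ is nonexpansive, the length of $x$ is at most that of $z$. By Lemma 2.2(ii) and (iii), $z_t\to Gx^*$. Hence $x_t\to x^*$, and continuity of $A$ gives $u_t\to u'$. $\square$

For the lower bounds, the *problem of a convex function* $f:\mathbb R^2\to\mathbb R$ means $C=H=\mathbb R^2$, $S=I$, $A=0$, $B=\partial f$ and $\lambda=1$. In this case (1.1) becomes $x_t=(I+t^{-1}\partial f)^{-1}u_t$.

**Lemma 3.4.** *Let $K_1\supset K_2\supset\cdots$ be nonempty compact convex sets in $\mathbb R^2$, and let $\delta_k,\bar t_k\in(0,1]$. There are a Lipschitz convex function $f$ with $\operatorname{argmin}f=\bigcap K_k$ and numbers $t_k\downarrow0$ with $t_k<\bar t_k$ such that, for every perturbation,*
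$$\|x_{t_k}-P_{K_k}u_{t_k}\|\le\delta_k\quad\text{whenever}\quad\operatorname{dist}(u_{t_k},K_k)\le1/\delta_k.$$

*Proof.* Set $c_1=1$, $t_k=\frac12\min\{\bar t_k,\delta_kc_k\}$ and $c_{k+1}=\frac12\delta_kt_k$. Then $\sum_{j>k}c_j\le\delta_kt_k$. Put
$$f=\sum_jc_j\operatorname{dist}(\cdot,K_j).$$

Let $u=u_{t_k}$ and $p=P_{K_k}u$. The vector $t_k(u-p)$ is normal to $K_k$ at $p$ and has norm at most $c_k$. So it is a subgradient of the $k$th summand at $p$. The earlier summands are minimal at $p$. The sum of the later ones has a subgradient $g$ with $\|g\|\le\delta_kt_k$. Hence
$$p=(I+t_k^{-1}\partial f)^{-1}(u+g/t_k),$$
and nonexpansiveness of the resolvent gives the claim. $\square$

**Theorem 3.5.** *Let $0<\varepsilon<d$ and $\ell_*=(d^2-\varepsilon^2)/(2\varepsilon)$.*

(i) *If $\ell>\ell_*$, every problem with $A=0$ and $\|u'-x^*\|=d$ has a continuous perturbation with $u_t\to u'$, $\sup_t\|u_t-u'\|\le\varepsilon$ and $L(x;(0,1))\le\ell$.*

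(ii) *If $\ell<\ell_*$, there is a problem of a convex function on $\mathbb R^2$, with $\|u'-x^*\|=d$, such that $L(x;(0,1))>\ell$ for every perturbation with $\sup_t\|u_t-u'\|\le\varepsilon$.*

*Proof.* Part (i) follows from Proposition 3.2 and (3.6), because now $u_t-u'=w_t$.

For (ii), take $u'=0$. Fix $\varepsilon<\varepsilon'<r_1<d$ with $(d^2-r_1^2)/(2\varepsilon')>\ell$. For small $h\in(0,\varepsilon'-\varepsilon)$, define
$$r_{k+1}=r_k+\frac{h\varepsilon'}{\sqrt{r_k^2-\varepsilon'^2}},$$
and let $N$ be the last index with $r_N\le d$. Put $p_k=(r_k,0)$ for even $k$, $p_k=(r_k,h)$ for odd $k$, and $p^*=(d,0)$. Then
$$\|p_{k+1}-p_k\|=r_k(r_{k+1}-r_k)/\varepsilon'.\tag{3.7}$$
Let $K_k=\operatorname{conv}\{p_k,\dots,p_N,p^*\}$ for $k<N$, and $K_k=\{p^*\}$ for $k\ge N$.

First, we show that $P_{K_k}u=p_k$ for $k<N$ and $\|u\|\le\varepsilon$. Let $p$ be one of $p_{k+1},\dots,p_N,p^*$, and write $p-p_k=(s,y)$. Then $s\ge r_{k+1}-r_k$ and $|y|\le h$, so (3.7) gives $r_ks\ge\varepsilon'\|p-p_k\|$. Therefore
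$$\langle p_k-u,p-p_k\rangle\ge(\varepsilon'-h-\varepsilon)\|p-p_k\|\ge0,$$
which proves the claim.

Next, apply Lemma 3.4 with $\bar t_k=1$ and all $\delta_k$ equal to a small $\delta$. Then $x^*=p^*$, and every perturbation of norm at most $\varepsilon$ gives
$$L(x;(0,1))\ge\frac1{\varepsilon'}\sum_{k=1}^{N-2}r_k(r_{k+1}-r_k)-2N\delta.$$
As $h\to0$, the first term tends to $(d^2-r_1^2)/(2\varepsilon')>\ell$, being a Riemann sum. It remains to choose $h$, and then $\delta$, small enough. $\square$

The next theorem applies in particular to constant perturbations.

**Theorem 3.6.** *Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(t)\to0$ as $t\to0^+$. There is a Lipschitz convex function on $\mathbb R^2$, with unique minimizer $0$, whose net (1.1) has infinite length for every $u'\ne0$ and every perturbation with $\|u_t-u'\|=O(\omega(t))$.*

*Proof.* Put $m_j=\lceil10\sqrt j\,\rceil$, $\phi_j=\pi/m_j$, $\rho_1=1$ and $\rho_{j+1}=\rho_j\cos^2\phi_j$. Since $\log\cos^2\phi_j=-\pi^2/(100j)+O(j^{-3/2})$, we have $\rho_j\sim cj^{-\pi^2/100}$ with $c>0$. Thus
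$$\rho_j\to0,\qquad\sum_j\rho_{j+1}\sin(\phi_j/4)=\infty.\tag{3.8}$$
For $j=1,2,\dots$ in turn, list the following three sets, all centred at $0$:

- the disc of radius $\rho_j$;
- the regular $m_j$-gon of circumradius $\rho_j$ with a vertex of argument $0$;
- the regular $m_j$-gon of circumradius $\rho_j\cos\phi_j$ with a vertex of argument $\phi_j/2$.

This gives a decreasing sequence $\{K_k\}$ with intersection $\{0\}$.

First, we show that
$$\sum_k\|P_{K_{k+1}}u'-P_{K_k}u'\|=\infty\qquad(u'\ne0).\tag{3.9}$$
Take $j$ with $4\rho_j\le\|u'\|$, and write $\phi=\phi_j$. One of $\arg u'$ and $\arg u'-\phi/2$ has distance at least $\phi/4$ from $\phi\mathbb Z$. So one of the two polygons has a vertex $p$ making an angle $\psi\in[\phi/4,3\phi/4]$ with $u'$.

After an isometry, $p=(\rho,0)$ and $u'=\|u'\|(\cos\psi,\sin\psi)$. The edges leave $p$ in the directions $e_\pm=(-\sin\phi,\pm\cos\phi)$, and
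$$\langle u'-p,e_\pm\rangle=\rho\sin\phi-\|u'\|\sin(\phi\mp\psi)\le\rho\sin\phi-4\rho\sin(\phi/4)\le0.$$
Hence $p$ is the projection of $u'$ onto that polygon. Its distance from the line $\mathbb Ru'$ is at least $\rho_{j+1}\sin(\phi/4)$, whereas the projection onto the disc lies on this line. Now (3.8) gives (3.9).

Finally, apply Lemma 3.4 with $\delta_k=2^{-k}$ and with $\bar t_k$ so small that $\omega\le2^{-k}$ on $(0,\bar t_k)$. Then $\|x_{t_k}-P_{K_k}u'\|=O(2^{-k})$, and (3.9) shows that the length is infinite. $\square$

### 3.2 The explicit scheme

Consider the following condition on the weights.

**(D)** There is $\delta\in(0,1)$ such that $\alpha_m\ge\delta\alpha_n$ whenever $m>n$ and $\alpha_n+\dots+\alpha_{m-1}\le\delta$.

For $\alpha_n=(n+1)^{-p}$ with $0<p\le1$, the sum is at least $\log\frac{m+1}{n+1}$, so (D) holds with $\delta=\frac12$. It fails for $\alpha_n=1/((n+2)\log(n+2))$. To see this, take $m+2=Q(n+2)$ with an integer $Q>1/\delta$, and let $n\to\infty$.

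**Theorem 3.7.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (C1). Let $\beta_n\ge0$ and $\theta:=1-\sup\beta_n>0$.*

(i) *If (D) holds, then for every problem and every $x_1\in C$ there is a perturbation $u_n\to u'$ such that the sequence (1.2) has finite length and converges to $x^*$.*

(ii) *If (D) fails, there is a problem with $C=H=\mathbb R^2$, $S=I$ and $A=0$ such that the sequence (1.2) has infinite length for every $x_1$ and every perturbation $u_n\to u'$.*

*Proof of (i).* Let $\xi_t$ be the curve of Theorem 3.3. It satisfies
$$\xi_t=R(G\xi_t+tq_t),\qquad q_t\to q:=u'-x^*,$$
where $q_t$ is its perturbation minus $\xi_t$. Put $\ell(t)=L(\xi;(0,t])$. Then $\|\xi_t-x^*\|\le\ell(t)\to0$.

First, we define a feedback that follows this curve. Let $\eta\in(0,1]$, and let $N$ satisfy
$$\alpha_N<t_0,\qquad\|q_t-q\|\le\eta\quad(0<t\le\alpha_N).\tag{3.10}$$
For $n\ge N$, let $t_n$ be the largest integer power of $1+\eta$ not exceeding $\alpha_n$. Put
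$$g_n(x)=t_nq_{t_n}-\Pi_{\eta t_n}(Gx-G\xi_{t_n}),\qquad T_nx=R(Gx+g_n(x)).$$
The *$\eta$-run from $N$* is obtained by choosing $u_n=x_n+g_n(x_n)/\alpha_n$ for $n\ge N$. Then (1.2) becomes $x_{n+1}=\beta_nx_n+(1-\beta_n)T_nx_n$.

Since $\|g_n(x)-t_nq\|\le2\eta t_n$, we have
$$\|u_n-x_n-q\|\le(d+2)\eta,\qquad\|T_nx-RGx\|\le(d+2)\alpha_n.\tag{3.11}$$
Either $t_{n+1}=t_n$, or $t_n-t_{n+1}\ge\eta t_n/2$. In both cases,
$$\|T_{n+1}x-T_nx\|\le(d+8)(t_n-t_{n+1}).\tag{3.12}$$
Moreover,
$$Gx+g_n(x)=G\xi_{t_n}+t_nq_{t_n}+(I-\Pi_{\eta t_n})(Gx-G\xi_{t_n}).$$
So $T_n$ is nonexpansive and $\|T_nx-\xi_{t_n}\|\le(\|x-\xi_{t_n}\|-\eta t_n)_+$.

Put $D_n=\|x_n-\xi_{t_n}\|$ and $e_n=\|x_n-T_nx_n\|$. Then $e_n\le2D_n$. Since $t_n\ge\alpha_n/2$,
$$D_{n+1}\le D_n-\frac{\theta\eta}2\min\{D_n,\alpha_n\}+\|\xi_{t_{n+1}}-\xi_{t_n}\|.$$
As $\{t_n\}$ is nonincreasing, summation gives
$$\Sigma:=\sum_{n\ge N}\min\{D_n,\alpha_n\}\le\frac2{\theta\eta}\big(D_N+\ell(\alpha_N)\big).\tag{3.13}$$

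Call an index $n$ *settled* if
$$\|x_n-x^*\|\le\alpha_n+\ell(\alpha_n)\quad\text{and}\quad\|x_n-RGx_n\|\le(d+4)\alpha_n.$$
This definition does not involve $\eta$. By (3.11), every $n$ with $D_n\le\alpha_n$ is settled. By (3.13) and (C1), each run has infinitely many settled indices.

Next, we bound the length of a run from a settled index $N$. By (3.13),
$$\Sigma\le s(N,\eta):=\frac{2(\alpha_N+3\ell(\alpha_N))}{\theta\eta}.$$
Assume that $\alpha_N+s(N,\eta)\le\delta$. Nonexpansiveness gives
$$\|x_{n+1}-T_nx_{n+1}\|\le\|x_{n+1}-T_nx_n\|+\|x_n-x_{n+1}\|=e_n.$$
Together with (3.12), this yields $e_m\le e_n+(d+8)\alpha_n$ for $m\ge n\ge N$.

Given $m\ge N$, let $n$ be the last settled index in $[N,m]$. By (3.11), $e_n\le(2d+6)\alpha_n$. Every $j\in(n,m]$ has $D_j>\alpha_j$, so
$$\sum_{j=n}^{m-1}\alpha_j\le\alpha_N+\Sigma\le\delta.$$
By (D), $\alpha_n\le\alpha_m/\delta$, and hence $e_m\le(3d+14)\alpha_m/\delta$. Since also $e_m\le2D_m$, we conclude that
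$$\sum_{m\ge N}\|x_{m+1}-x_m\|\le\sum_{m\ge N}e_m\le\frac{3d+14}\delta\,s(N,\eta).\tag{3.14}$$

Finally, we join runs together. Take $u_n=u'$ until (3.10) holds with $\eta=1$, and start a $1$-run there. For $k=2,3,\dots$, stop the current run at a later settled index $N_k$, chosen so large that (3.10) holds with $\eta=1/k$ and
$$\alpha_{N_k}+s(N_k,1/k)\le2^{-k}\delta.$$
Start a $(1/k)$-run from $N_k$.

By (3.14), the resulting sequence has finite length. Its limit is $x^*$, because the indices $N_k$ are settled. By (3.11), $u_n\to x^*+q=u'$. $\square$

*Proof of (ii).* Identify $\mathbb R^2$ with $\mathbb C$, and take $\lambda=1$ and $u'=1$.

First, we construct $B$. Let $r_1=10^{-3}$ and $r_{k+1}=r_k^3$. With $r=r_k$ and $\rho=r_{k+1}$, define $M_k0=0$ and
$$M_kx=\big(g(|x|)+ih(|x|)\big)\frac x{|x|},$$
where
$$g(s)=r(s-\rho)_++\frac1r\min\{(s-\rho)_+,\rho\},\qquad h(s)=(s-2\rho)_+.$$

The Lipschitz mapping $M_k-\frac r2(I-\Pi_\rho)$ has the same form, with $g$ replaced by $\tilde g(s)=g(s)-\frac r2(s-\rho)_+$. Off the circles of radii $\rho$ and $2\rho$, its Jacobian in the polar frame is
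$$\begin{pmatrix}\tilde g'&-h/s\\ h'&\tilde g/s\end{pmatrix}.$$
The diagonal entries are nonnegative, and $h=0$ for $s<2\rho$. For $s>2\rho$,
$$4\tilde g'\tilde g/s\ge2\rho/s\ge(2\rho/s)^2=(h'-h/s)^2.$$
So the symmetric part is positive semidefinite. Integration along segments shows that this mapping is monotone. Therefore $M_k$ is monotone and vanishes for $|x|\le r_{k+1}$, and
$$\langle M_kx,x-p\rangle\ge\frac{r_k}2(|x|-r_{k+1})_+^2\qquad(|p|\le r_{k+1}).\tag{3.15}$$
Directly from the definition,
$$|M_kx-ix|\le r_k|x|+2r_k^2.\tag{3.16}$$
In particular, $|M_kx|\le2$ for $|x|\le1$.

Since (D) fails, for each $\delta_k\in(0,r_k^4]$ there are $n_k<m_k$ with
$$\sum_{n=n_k}^{m_k-1}\alpha_n\le\delta_k,\qquad\alpha_{m_k}<\delta_k\alpha_{n_k}.\tag{3.17}$$
Put $c_k=\sqrt{\delta_k}\,\alpha_{n_k}$. Since $\alpha_{n_k}\le\delta_k$, letting $\delta_k\to0$ forces $n_k\to\infty$ and $c_k\to0$.

Take $\delta_1=r_1^4$. For $k\ge2$, put $\kappa_k=c_{k-1}r_{k-1}/2$ and fix $l_k\ge k$ with $\alpha_{l_k}\le\kappa_kr_k^3/8$. Then take $\delta_k$ so small that
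$$c_k\le\tfrac14c_{k-1}r_{k-1}^2,\qquad n_k>l_k,\qquad\prod_{n=l_k}^{n_k-1}(1-\theta\alpha_n)\le\frac{r_k^2}8.\tag{3.18}$$
The operator $B=\sum_kc_kM_k$ is continuous and monotone on $\mathbb C$, hence maximal monotone. By (3.15), $B^{-1}0=\{0\}$.

Suppose that some $x_1$ and some $u_n\to1$ give finite length. With $q_n=u_n-x_n$, the scheme reads
$$y_n+By_n=x_n+\alpha_nq_n,\qquad x_{n+1}=y_n+\beta_n(x_n-y_n).\tag{3.19}$$
The sequence $\{x_n\}$ converges, $y_n-x_n\to0$, and $By_n\to0$. So $x_n,y_n\to0$ and $q_n\to1$. Fix any $k\ge2$ so large that $|x_n|,|y_n|\le\frac12$ and $|q_n-1|\le\frac18$ for $n\ge k$. Write $r=r_k$.

Next, we show that $|x_{n_k}|\ge r/2$. Let $l_k\le n<n_k$ and $\Delta=(|y_n|-r)_+$. Apply (3.15) with $p=r$ to the summands of index less than $k$, and bound the others by (3.16) and (3.18). This gives
$$\langle By_n,y_n-r\rangle\ge\kappa_k\Delta^2-4c_k.$$
Also,
$$2\langle q_n,y_n-r\rangle\le\frac{|y_n|^2-r^2-|y_n-r|^2}r+\frac{|y_n-r|}4\le\frac\Delta r-\frac{|y_n-r|^2}{2r}+\frac r{32}.$$
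Insert these bounds and (3.19) into $|y_n-r|^2\le|x_n-r|^2+2\langle y_n-x_n,y_n-r\rangle$. We obtain
$$\Big(1+\frac{\alpha_n}{2r}\Big)|y_n-r|^2\le|x_n-r|^2+\frac{\alpha_nr}{32}+\Big(\frac{\alpha_n\Delta}r-2\kappa_k\Delta^2\Big)+8c_k.$$
The bracket is at most $\alpha_n^2/(8\kappa_kr^2)\le\alpha_nr/64$. Also $8c_k\le8r^2\alpha_n\le\alpha_nr/64$. Hence the convex function $V(x)=(|x-r|^2-r^2/8)_+$ satisfies
$$V(y_n)\le\Big(1+\frac{\alpha_n}{2r}\Big)^{-1}V(x_n)\le(1-\alpha_n)V(x_n).$$
It follows that $V(x_{n+1})\le(1-\theta\alpha_n)V(x_n)$. Since $V(x_{l_k})\le1$, (3.18) gives $|x_{n_k}-r|\le r/2$, which proves the claim.

Finally, we show that the iterates must now spiral. Let $N_1\ge n_k$ be the last index with $|x_{N_1}|\ge r/2$. Let $N_2>N_1$ be the first later index with $|x_{N_2}|\le r/4$.

Let $N_1\le n<N_2$, and note that $\alpha_n\le r^4$ and $c_k\le r^6$. Since $\langle By_n,y_n\rangle\ge0$, (3.19) gives $|y_n|\le|x_{n+1}|+2\alpha_n\le r$. So $M_jy_n=0$ for $j<k$. By (3.16), (3.18) and (3.19),
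$$x_n=(1+ic_k)y_n+f_n,\qquad x_{n+1}=(1+i\beta_nc_k)y_n+\beta_nf_n,\qquad|f_n|\le4c_kr^2+2\alpha_n.$$
As $|x_n|>r/4$, we get $|y_n|\ge r/8$. Therefore
$$|x_n|-|x_{n+1}|\le c_k^2r+2|f_n|,\qquad|x_{n+1}-x_n|\ge\theta\Big(\frac{c_kr}8-|f_n|\Big).\tag{3.20}$$

Put $\Lambda=c_k(N_2-N_1)$, and sum over $N_1\le n<N_2$. By (3.17) and monotonicity of the weights,
$$\sum\alpha_n\le\delta_k+\sqrt{\delta_k}\,\Lambda\le r^2(1+\Lambda),\qquad\text{so}\qquad\sum|f_n|\le6r^2(1+\Lambda).$$
The first inequality in (3.20) now gives $r/4\le13r^2(1+\Lambda)$. Thus $r(1+\Lambda)\ge1/52$, and in particular $\Lambda\ge1$. The second inequality gives
$$\sum_{n=N_1}^{N_2-1}|x_{n+1}-x_n|\ge\theta r(1+\Lambda)\Big(\frac1{16}-6r\Big)\ge\frac\theta{1040}.$$
Here $N_1\ge k$, and $k$ is arbitrarily large. This contradicts finite length. $\square$

**Remark 3.8.** The perturbation in (i) must depend on the problem. Fix weights satisfying (C1) and (C2), a point $x_1\in\mathbb R^2$, and any sequence $u_n\to u'\ne0$. Take the sets $K_k$ of Theorem 3.6, and put $f_k=\sum_{j\le k}c_j\operatorname{dist}(\cdot,K_j)$ with $c_1=1$.

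Given $c_1,\dots,c_k$, Theorem SK provides $n_k>n_{k-1}$ such that the $n_k$th iterate for $f_k$ is within $2^{-k}$ of $P_{K_k}u'$. Choose $c_{k+1}=\min\{c_k/2,\,2^{-k-1}/n_k\}$, and let $f=\lim f_k$. The resolvents of $\partial f$ and $\partial f_k$ differ by at most $2c_{k+1}$, so the $n_k$th iterates differ by at most $2^{-k}$. By (3.9), the sequence for $f$ has infinite length.

## 4 Some applications

### 4.1 Curve selection for monotone operators

Every normal vector to the zero set of a maximal monotone operator can be reached along a rectifiable curve.

**Theorem 4.1.** *Let $B$ be maximal monotone on $H$, let $\bar x\in B^{-1}0$, and let $q\in H$. The following are equivalent.*

(a) $\langle q,p-\bar x\rangle\le0$ *for all* $p\in B^{-1}0$.

(b) *There are continuous curves $x_t$ and $b_t\in Bx_t$, $0<t<1$, such that $x$ has finite length, and $x_t\to\bar x$ and $b_t/t\to q$ as $t\to0^+$.*

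*Proof.* If (a) holds, apply Theorem 3.3 with $C=H$, $S=I$, $A=0$, $\lambda=1$ and $u'=\bar x+q$. Then $x^*=\bar x$, and $b_t=t(u_t-x_t)$ has the required properties. Conversely, let $t\to0^+$ in the inequality $\langle b_t/t,x_t-p\rangle\ge0$. $\square$

### 4.2 Variational inequalities

Let $VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$. If $B$ is the normal cone operator of $C$, then $J_\lambda^B=P_C$ and $(A+B)^{-1}0=VI(C,A)$. Theorems 3.3 and 3.7 therefore give the following result.

**Theorem 4.2.** *Let $S:C\to C$ be nonexpansive, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $0<\lambda<2\alpha$. Suppose that $\Omega=F(S)\cap VI(C,A)\neq\emptyset$, and let $u'\in H$.*

(i) *There is a continuous perturbation $u_t\to u'$ such that the net*
$$x_t=SP_C\big(tu_t+(1-t)x_t-\lambda Ax_t\big),\qquad0<t<t_0,$$
*has finite length and converges to $P_\Omega u'$.*

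(ii) *Suppose that $\{\alpha_n\}$ is nonincreasing and that (C1), (C2) and (D) hold. For each $x_1\in C$ there is a perturbation $u_n\to u'$ such that the sequence*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C\big(\alpha_nu_n+(1-\alpha_n)x_n-\lambda Ax_n\big)$$
*has finite length and converges to $P_\Omega u'$.*

*For $u'=0$, both limits are the element of $\Omega$ of least norm.*

## References

[1] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* 24 (1967), 82–90.

[2] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[3] S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, *J. Optim. Theory Appl.* 147 (2010), 27–41.

[4] P. Sunthrayuth and P. Kumam, The resolvent operator techniques with perturbations for finding zeros of maximal monotone operator and fixed point problems in Hilbert spaces (2016).

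[5] D. Torralba, *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*, Ph.D. thesis, Université Montpellier II, 1996.

[6] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022), 553–603; arXiv:2001.07999.

[7] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021), 405–418.

[8] R.I. Boţ and D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852.

[9] O.A. Boikanyo and G. Moroşanu, A proximal point algorithm converging strongly for general errors, *Optim. Lett.* 4 (2010), 635–641.

[10] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.

[11] S. Adly and H. Attouch, Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping, *SIAM J. Optim.* 30 (2020), 2134–2162.

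[12] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* 362 (2010), 3319–3363.
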